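# The Approximation Threshold of Column Subset Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given $n$ variables observed $d$ times, column subset selection looks for $k$ of them that predict all $n$ with the least total squared error. Volume sampling finds, in polynomial time, $k$ columns whose error is at most $k+1$ times that of the best $k$ columns. With $j$ extra columns the factor drops to $(k+j+1)/(j+1)$. Published hardness results exclude only factors close to 1. Here we write the error as a sum of ratios of determinants, and show that both guarantees are asymptotically optimal unless P = NP. Without extra columns, the factor $k-k^{\varepsilon}$ is NP-hard to attain for every fixed $\varepsilon\in(0,1)$, while $k-t$ is attainable for every constant $t$. With extra columns, the factor $(1-\varepsilon)(k+j+1)/(j+1)$ is NP-hard to attain for all $j$ from a large constant up to any constant multiple of $k$. In particular, the approximation threshold with $\lambda k$ columns is exactly $\lambda/(\lambda-1)$ for every $\lambda>1$.

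**Key words**: column subset selection, conditional uncorrelation, hardness of approximation, Nyström method, volume sampling.

## 1. INTRODUCTION

The question of which variables can be discarded from a data set was studied by Beale, Kendall and Mann in 1967 [1]. McCabe later called the retained ones principal variables [2]. In machine learning the same question appears as unsupervised feature selection and as landmark selection for the Nyström method.

Consider a matrix $X\in\mathbb Q^{d\times n}$. For a set $S$ of columns, let $\Pi_S$ be the orthogonal projection onto their span, and put

$$
\mathrm{Err}_X(S)=\|X-\Pi_SX\|_F^2,\qquad \mathrm{OPT}_k(X)=\min_{|S|\le k}\mathrm{Err}_X(S). \tag{1}
$$

This is regression with $n$ responses and a common set of predictors chosen from among the responses.

The standard method is volume sampling, introduced by Deshpande, Rademacher, Vempala and Wang [3] and made efficient by Deshpande and Rademacher [4]. Let $X_{(k)}$ be a best rank-$k$ approximation of $X$. Guruswami and Sinop [5] proved that, for every $j\ge0$, a deterministic polynomial-time algorithm finds a set $S$ of at most $k+j$ columns with

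$$
\mathrm{Err}_X(S)\le\frac{k+j+1}{j+1}\,\|X-X_{(k)}\|_F^2\le\frac{k+j+1}{j+1}\,\mathrm{OPT}_k(X). \tag{2}
$$

The known lower bounds are of two kinds. Those of the first kind concern the left inequality in Eq. (2). They give matrices on which every subset loses a factor close to $k+1$ when $j=0$ [3], or at least about $1+k/(k+j)$ in general [5]. The best subset is poor on these matrices too, so they do not limit an algorithm that competes with $\mathrm{OPT}_k$.

Those of the second kind are computational. Boutsidis, Mahoney and Drineas [6] raised the question of NP-hardness. Çivril [7] excluded an approximation scheme under the Unique Games Conjecture, and Shitov [8] proved that the exact problem is NP-complete. Hardness is also known for other selection criteria [9, 10]. For a single external response, sparse regression is very hard to approximate [11], but that problem has no analogue of Eq. (2). These results leave the best polynomial-time factor for Eq. (1) anywhere between a constant near 1 and about $k$.

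Wang, Liu, Zhang, Zheng and Wang [12] based exact subset selection on the formula of conditional uncorrelation. It expresses a regression error as a ratio of two determinants, so that subsets can be compared without fitting them. It is a normalized form of the classical Gram determinant identity.

In this paper, we first use this identity to construct matrices on which Eq. (2) is asymptotically tight. We then construct instances that contain a subset nearly as good as the principal components when a constraint system is satisfiable, and no good subset when it is far from satisfiable. This gives hardness of the factor $k-k^\varepsilon$ (Theorem 1) and of the factor $(1-\varepsilon)(k+j+1)/(j+1)$ with extra columns (Theorem 2). Both reductions are deterministic.

## 2. TOTAL CONDITIONAL UNCORRELATION

Let $G=X^TX$. For a square matrix, a set in the subscript denotes a principal submatrix. In [12], $\omega^2$ of a family of variables is the determinant of their correlation matrix, and $\omega^2(y\mid S)=\omega^2(S,y)/\omega^2(S)$. For centered columns with variances $\sigma_y^2$ and a linearly independent set $S$, Lemma 1 of [12] gives

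$$
\mathrm{Err}_X(S)=d\sum_{y\notin S}\sigma_y^2\,\omega^2(y\mid S)=\sum_{y\notin S}\frac{\det G_{S\cup\{y\}}}{\det G_S}. \tag{3}
$$

The equality of the outer terms is the classical Gram determinant identity and does not need centering. Replacing $X$ by $\binom{X}{-X}$ centers the columns and doubles every error. Hence our results also hold for regression with an intercept.

We need three standard forms of Eq. (3). The third is the identity behind volume sampling [3].

**Lemma 1.**

(a) If $X$ has $k+1$ rows and $S$ consists of $k$ independent columns with normal vector $\xi\ne0$, then $\mathrm{Err}_X(S)=\sum_y\langle y,\xi\rangle^2/\|\xi\|^2$.

(b) If $G$ is invertible and $T$ is the complement of $S$, then $\mathrm{Err}_X(S)=\operatorname{tr}\big((G^{-1})_T\big)^{-1}$.

(c) If $G$ is invertible, the average of $\mathrm{Err}_X(S)$ over $|S|=r$ with weights $\det G_S$ is $(r+1)e_{r+1}/e_r$. Here $e_r$ is the $r$th elementary symmetric polynomial of the eigenvalues of $G$.

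*Proof.* For (a), scale $\xi$ to be the vector of cofactors of the selected columns. The numerators in Eq. (3) are then $\langle y,\xi\rangle^2$, and the denominator is $\|\xi\|^2$. For (b), the ratios in Eq. (3) are the diagonal entries of the Schur complement of $G_S$, which is the inverse of $(G^{-1})_T$. For (c), multiply Eq. (3) by $\det G_S$ and sum, using $\sum_{|S|=r}\det G_S=e_r$. ∎

If all subsets of a given size have nearly the same error, then part (c) determines that error. A random projection has this property.

**Lemma 2.** Fix $\alpha\in(0,1)$ and let $\rho=\alpha^2/4$. For all sufficiently large $n$ and all $1\le m<n$, there is a rational $n\times n$ orthogonal projection $P$ of rank $m$ such that

$$
\operatorname{tr}(P_T+\rho I)^{-1}\ \ge\ \varphi(i):=(n-m+i)\Big(\frac{m}{i+\alpha n}-1\Big)-\alpha n \tag{4}
$$

whenever $0\le i\le m$ and $|T|=m-i$.

*Proof.* For $i=m$ the right side is negative, so assume $i<m$. Let $P=OP_0O^T$, where $P_0$ is a fixed projection of rank $m$ and $O$ is Haar distributed on $SO(n)$. An $L$-Lipschitz function $f$ on $SO(n)$, in the Frobenius norm, satisfies
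$$\Pr(|f-\mathbb Ef|>t)\le2\exp(-cnt^2/L^2)$$
for an absolute constant $c>0$ and $n\geq3$ [13, Chapter 5].

By the resolvent identity, the left side of Eq. (4) is $2\sqrt n/\rho^2$-Lipschitz in $O$. Its mean depends only on $|T|$. A deviation of $\alpha n/8$ therefore has probability at most $2e^{-c'n^2}$, where $c'>0$ depends only on $\alpha$. There are only $2^n$ sets $T$. So for some $P$, any two sets of equal size give values within $\alpha n/4$ of each other.

Apply Lemma 1 with $G=(P+\rho I)^{-1}$ and $r=n-m+i$. By (b) and (c), a weighted average of these values is $(r+1)e_{r+1}/e_r$. The eigenvalues of $G$ are $1/\rho$ and $1/(1+\rho)$, with multiplicities $n-m$ and $m$. Hence $e_r=\sum_{a\ge0}\pi_a$, where

$$
\pi_a=\binom{n-m}{a}\binom{m}{i+a}\rho^{-(n-m-a)}(1+\rho)^{-(i+a)}.
$$

Draw $a$ with probability proportional to $\pi_a$. Then

$$
\frac{e_{r+1}}{e_r}=\frac1{1+\rho}\,\mathbb E\Big[\frac{m+1}{i+a+1}-1\Big].
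$$

For $a\ge1$ we have $a(i+a)\pi_a\le\rho n^2\pi_{a-1}$. Thus $\mathbb Ea^2\le\rho n^2$, and $1+\mathbb Ea\le\alpha n$ once $n\ge2/\alpha$. By Jensen's inequality, the weighted average is at least

$$
\frac1{1+\rho}\max\Big\{0,\ r\Big(\frac m{i+\alpha n}-1\Big)\Big\}.
$$

The maximum is at most $n/\alpha$, so the factor $1/(1+\rho)$ costs at most $\alpha n/4$. Therefore Eq. (4) holds with slack $\alpha n/2$. Rational projections of rank $m$ are dense, so $P$ can be taken rational. ∎

We only use Lemma 2 with $n$ constant, so its finitely many matrices can be built into an algorithm. Larger matrices are assembled from copies of them. Below, $\Pi_U$ is the projection onto the column space of $U$.

**Lemma 3.** For all $\varepsilon\in(0,1)$ and $C\ge1$ there is a constant $j_0$ with the following property. Given integers $K,j$ with $j_0\le j\le CK$, one can compute, in time polynomial in $K$, a rational matrix $A$, a rational matrix $U$ with $K$ columns, and an integer $M\ge1$ such that

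$$
\|A-\Pi_UA\|_F^2=M,\qquad \mathrm{OPT}_{K+j}(A)\ge(1-\varepsilon)\,\frac{K+j}{j}\,M.
$$

*Proof.* Let $\delta\le\min\{\varepsilon/6,1/C\}$ be the reciprocal of an integer. Put $c=3/\delta^3$ and $\alpha=\delta/(2c)$. Fix a multiple $n$ of $1/\delta$ that is at least $c/\delta^2$ and large enough for Lemma 2. Let $j_0=n$.

We choose positive integers $b$, $h$ and $m<n$ so that, with $M=bm$ and $K_0=b(n-m)$,

$$
\begin{gathered}
M\ge j/\delta,\qquad bn\le cj,\qquad b(hn-m)\le K,\\
n-m\ge\alpha n,\qquad hK_0\ge(1-3\delta)K.
\end{gathered}\tag{5}
$$

If $K\ge j/\delta^3$, take $m=\delta n$, $b=\lceil j/(\delta^2n)\rceil$ and $h=\lfloor K/(bn)\rfloor$. Then $bn\le2j/\delta^2\le2\delta K$ and $hK_0\ge(1-\delta)(K-bn)$, which gives Eq. (5).

Otherwise $\delta j\le K<j/\delta^3$. Take $h=1$, $b=\lceil(K+j/\delta)/n\rceil$ and $m=n-\lfloor K/b\rfloor$. Then $bn\le cj$ and $b\le\delta^2j\le\delta K$, so $(1-\delta)K\le K_0\le K$. Moreover $M=bn-K_0\ge j/\delta$ and $(n-m)/n=K_0/(bn)\ge\alpha$. This again gives Eq. (5).

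Let $P$ come from Lemma 2. Let $Q$ be the direct sum of $b$ copies of $P\otimes(\mathbf 1\mathbf 1^T/h)$, where $\mathbf 1\in\mathbb R^h$. Pad $Q$ with zero rows and columns until its kernel has dimension $K$. It is an orthogonal projection of rank $M$ and order $K+M$. Put

$$
A=Q+R(I-Q),
$$

where $R$ is an integer with $R^2\ge\max\{h/\rho,\ M(K+1)\}$. Let the columns of $U$ be a basis of $\ker Q$. Then $A-\Pi_UA=Q$, which proves the first claim.

Let $|S|=K+j$, so that its complement $T$ has $M-j$ elements. By Lemma 1(b),

$$
\mathrm{Err}_A(S)\ge\operatorname{tr}(Q_T+R^{-2}I)^{-1}. \tag{6}
$$

If $Q_T$ is singular, this is at least $R^2$, which suffices. Otherwise $T$ avoids the padding and contains at most one of the $h$ copies of each index. It has $m-i_l$ elements in block $l$, where $i_l\ge0$ and $\sum_li_l=j$.

The function $\varphi$ is convex on $[0,\infty)$ because $n-m\ge\alpha n$. Since $R^{-2}\le\rho/h$, Eqs. (4) and (6) give

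$$
\frac{\mathrm{Err}_A(S)}M\ge\frac{hb\,\varphi(j/b)}M=h(K_0+j)\Big(\frac1{j+\alpha bn}-\frac1M\Big)-\frac{h\alpha bn}M.
$$

Now use $\alpha bn\le\delta j$ and $M\ge j/\delta$. The right side is at least $(1-3\delta)h(K_0+j)/j$, which is at least $(1-6\delta)(K+j)/j$. ∎

## 3. HARD INSTANCES OF SUBSET SELECTION

### 3.1 Method

A *constraint instance* is a $\Delta$-regular graph on the vertices $1,\dots,q$, with a label set $\Sigma=\{1,\dots,|\Sigma|\}$ and a set of allowed label pairs on each edge. We distinguish two cases.

- **Yes:** some labeling satisfies every edge.
- **No:** every labeling satisfies at most a fraction $\gamma$ of the edges.

We use two published results.

**Fact 1** (PCP theorem and parallel repetition [14, 15, 16]). For every $\gamma>0$ there are constants $\Delta$ and $|\Sigma|$ for which distinguishing the two cases is NP-hard.

The usual instances are biregular, and duplicating the vertices on each side makes them regular without changing their value. By taking disjoint copies, we may assume that $q$ exceeds any given constant.

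**Fact 2** (Zuckerman [17]). For every fixed $\delta\in(0,1)$ and all large $\ell$, there is a polynomial-time computable map $\mathrm{Ext}:\{0,1\}^\ell\times[D]\to\{0,1\}^{\ell'}$, with $D=O(\ell)$ and $\ell'\ge\delta\ell/2$, that has the following property. If $x$ is uniform on a set of at least $2^{\delta\ell}$ strings and $y$ is independent and uniform on $[D]$, then $\mathrm{Ext}(x,y)$ is within total variation distance $1/4$ of uniform.

We call a number *short* if it can be computed from the input in polynomial time. In particular, it has polynomially many bits. By Hadamard's inequality, all minors of a polynomial-size matrix with short integer entries have a common short bound.

### 3.2 Instances of Rank $k+1$

By Lemma 1(a), the columns of a matrix with $k+1$ rows can be viewed as linear forms, and a subset is judged by its common zero. We first build affine functions that have a very large coincidence exactly in the Yes case. The gap is amplified with an extractor, as in [17].

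**Lemma 4.** Fix $\delta\in(0,1)$ and $\gamma=1/8$. From a constraint instance one can compute, in polynomial time, integers $s<p$ with $q\le p^\delta$ and $s\le3p^\delta$, and a list of affine functions $f_1,f_2,\dots$ on $\mathbb R^q$ with integer coefficients. The list has at least $p+q+1$ members and spans all affine functions. Moreover:

- In the Yes case, some $u^*\in\Sigma^q$ is a zero of at least $p+q$ members, among them the $q$ functions $u_v-u_v^*$.
- In the No case, every $u\in\mathbb R^q$ is a zero of at most $s$ members.

*Proof.* Let $E$ be the edge set. Choose $\ell=O(\log q)$ so that $p=2^\ell$ satisfies $p^{\delta/2}\ge|E|$ and $p^\delta\ge(q|\Sigma|)^2+q$. Let $s$ be an integer between $2p^\delta$ and $3p^\delta$.

Map the outputs of $\mathrm{Ext}$ to edges by reduction modulo $|E|$. Each $x\in\{0,1\}^\ell$ then defines a *group* of at most $D$ edges. A set of at most $|E|/8$ edges accounts for at most a quarter of the output strings. By Fact 2, it contains fewer than $p^\delta$ of the $p$ groups.

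An *option* of a group is a labeling $\sigma$ of the endpoints of its edges that satisfies those edges. There are polynomially many options in all. Number them $e=1,2,\dots$ and define

$$
f_e(u)=\sum_{v\text{ labeled by }\sigma}(2q)^{ev}(u_v-\sigma_v). \tag{7}
$$

Append the functions $u_v-a$ for all $v$ and all $a\in\Sigma$, and $p+1$ copies of the constant 1. In the Yes case, a satisfying labeling $u^*$ agrees with one option in each group, which proves the first claim.

In the No case, fix $u$. Label $v$ by $u_v$ if $u_v\in\Sigma$, and arbitrarily otherwise. If all terms in Eq. (7) vanish, the option agrees with this labeling, and all edges of its group are satisfied. There are fewer than $p^\delta$ such options.

Suppose instead that $f_e(u)=0$ and some term is nonzero. The two largest terms in absolute value, at vertices $v\ne v'$, then satisfy

$$
1\le(2q)^{e(v-v')}\frac{|u_v-\sigma_v|}{|u_{v'}-\sigma_{v'}|}\le q.
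$$

For given $(v,\sigma_v,v',\sigma_{v'})$, this holds for at most one $e$. So there are at most $(q|\Sigma|)^2$ such options. At most $q$ of the appended functions vanish. The total is at most $2p^\delta\le s$. ∎

Next we remove the smaller coincidences that remain in the No case. Homogenize each $f_e$ to a linear form $f_e(t,u)$ with $f_e(1,u)=f_e(u)$. Put

$$
k=p+q,\qquad N=p-s.
$$

For $\xi=(t,u,w)\in\mathbb R\times\mathbb R^q\times\mathbb R^p=\mathbb R^{k+1}$, define

$$
g_e(\xi)=f_e(t,u)+\sum_{i=1}^p\Omega^{ei}w_i. \tag{8}
$$

The matrix $(\Omega^{ei})$ and the leading-degree argument below come from the rank-preserving maps of Gabizon and Raz [18].

**Lemma 5.** There is a short integer $\Omega$ for which the following hold.

(a) The only common zero of all the $g_e$ is $\xi=0$.

(b) In the Yes case, there are $k$ forms $g_e$ whose common zero set is the line through $\xi^*=(1,u^*,0)$.

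(c) In the No case, at most $k$ of the forms $g_1,g_2,\dots,w_1,\dots,w_N$ vanish at any point with $t=1$.

*Proof.* For an index set $\mathcal I$, let $\nu(\mathcal I)$ be the dimension of the space of linear relations among $(f_e)_{e\in\mathcal I}$. We first choose $\Omega$ to ensure the following.

$(\ast)$ If $g_e(\xi)=0$ for all $e\in\mathcal I$, and $w$ has at most $\nu(\mathcal I)$ nonzero entries, then $w=0$.

Each $f_e$ that depends on earlier members of $\mathcal I$ gives a relation whose last nonzero coefficient is at position $e$. There are $\nu(\mathcal I)$ such relations. By Cramer's rule, their coefficients can be taken to be integers with a short bound $H$ that does not depend on $\mathcal I$.

Suppose that $w$ has support $i_1<\dots<i_r$ with $1\le r\le\nu(\mathcal I)$. Take $r$ of these relations $\lambda^1,\dots,\lambda^r$, with last positions $e_1<\dots<e_r$. Applying them to Eq. (8) gives

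$$
\sum_{b=1}^r\Big(\sum_e\lambda^a_e\,\Omega^{ei_b}\Big)w_{i_b}=0,\qquad a=1,\dots,r.
$$

Entry $(a,b)$ of this system has degree $e_ai_b$ in $\Omega$. By the strict rearrangement inequality, only the identity permutation contributes to the top degree of the determinant. The determinant is therefore a nonzero integer polynomial.

The absolute values of its coefficients sum to at most $p!\,(n_fH)^p$, where $n_f$ is the length of the list. Take $\Omega$ to be this bound plus one. It is then not a root, so $w=0$, a contradiction. This proves $(\ast)$.

For (a), the full list has $\nu\ge p$. Hence a common zero has $w=0$, and then $(t,u)=0$ because the $f_e$ span.

For (b), the $f_e$ that vanish at $(1,u^*)$ have rank $q$, and so $\nu\ge p$. A common zero of the corresponding $g_e$ has $w=0$ and $u=tu^*$. These $g_e$ therefore have rank $k$, and we take a basis of them.

For (c), suppose that $g_e$ for $e\in\mathcal I$ and $w_i$ for $i\in J\subseteq[N]$ vanish at $(1,u,w)$, with $|\mathcal I|+|J|\ge k+1$. Then $\nu(\mathcal I)\ge|\mathcal I|-(q+1)\ge p-|J|$, so $w=0$ by $(\ast)$. Thus $f_e(u)=0$ for all $e\in\mathcal I$. But $|\mathcal I|\ge k+1-N>s$, contrary to Lemma 4. ∎

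Now define

$$
z_i(\xi)=t+\Lambda^iw_i,\qquad i=1,\dots,N.
$$

At $\xi^*$ all the $z_i$ equal 1, so $(\sum z_i)^2=N\sum z_i^2$. In the No case, a single $z_i$ dominates the others for every subset.

**Lemma 6.** Let $\eta=1/(4N)$. There is a short integer $\Lambda$ such that, in the No case, every common zero $\xi$ of $k$ independent forms chosen among the $g_e$ and the $z_i$ satisfies

$$
\Big(\sum_iz_i(\xi)\Big)^2\le(1+\eta)\sum_iz_i(\xi)^2. \tag{9}
$$

*Proof.* Let $H'\ge1$ be a short integer bound on all determinants formed from the $g_e$, the $w_i$ and $t$. Put $\Lambda=12NH'/\eta$.

Write the chosen forms as $g_{\mathcal I},z_J$. Scale $\xi\ne0$ so that $a(\xi)=\det[g_{\mathcal I},z_J,a]$ for every linear form $a$. For $i\in J$ we have $z_i(\xi)=0$. For $i\notin J$, multilinearity gives

$$
z_i(\xi)=\Lambda^{\,i+\sum_{l\in J}l}\Big(D_i+\sum_{l\in J\cup\{i\}}\Lambda^{-l}D_{i,l}\Big). \tag{10}
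$$

Here $D_i=\det[g_{\mathcal I},w_J,w_i]$, and $D_{i,l}$ is the same determinant with $w_l$ replaced by $t$.

Suppose that $D_i=0$ and some $D_{i,l}\ne0$. The $k$ forms other than $t$ in $D_{i,l}$ are independent and have a common zero with $t=1$. Since $D_i=0$, the form $w_l$ lies in their span and vanishes there too. This contradicts Lemma 5(c). Hence $D_i=0$ implies $z_i(\xi)=0$.

If $D_i\ne0$, the bracket in Eq. (10) has absolute value between $1/2$ and $2H'$. So two nonzero values with $i<i'$ satisfy $|z_i(\xi)|\le(4H'/\Lambda)|z_{i'}(\xi)|$. It follows that $|\sum_iz_i(\xi)|\le(1+\eta/3)\max_i|z_i(\xi)|$, which gives Eq. (9). ∎

### 3.3 Instances That Withstand Extra Columns

One extra column removes all the error from a matrix of rank $k+1$, so a different construction is needed when $j>0$. We append columns to an arbitrary matrix $A$. In the Yes case they give access to a prescribed subspace. In the No case they are of almost no use for predicting $A$.

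The first lemma is a deterministic substitute for generic coefficients. It uses weights with nonzero alternating sums on short cycles, as in the work of Fenner, Gurjar and Thierauf on matchings [19].

**Lemma 7.** Fix a constant $\Delta'$. Given a matrix pattern with at most $\Delta'$ nonzero positions in each row and column, one can fill these positions with positive integers in polynomial time so that the resulting matrix $B$ has the following property. If $B\lambda=0$, then the columns in the support of $\lambda$ have their nonzero entries in at most $2|\operatorname{supp}\lambda|$ rows.

*Proof.* View the pattern as a bipartite graph on $n'$ vertices, and put $h=2\lceil\log_2n'\rceil+2$. The degrees are bounded, so the cycles of length at most $2h$ can be listed in polynomial time.

Assign nonnegative integer weights to the edges one at a time, so that the alternating sum on each listed cycle is nonzero. A cycle forbids at most one value, for its last edge, so polynomially bounded weights suffice. Give an edge of weight $a$ the entry $\Gamma^a$, where $\Gamma=2(\Delta')^h$.

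Let $B\lambda=0$ with $\lambda\ne0$. In each row $y$ that meets the support, the two largest values of $|B_{ye}\lambda_e|$ are within a factor $\Delta'$ of each other. Join the two corresponding columns by an edge. This defines a loopless multigraph on $\operatorname{supp}\lambda$, with one edge for each such row.

Suppose it has more than $2|\operatorname{supp}\lambda|$ edges. Repeatedly deleting vertices of degree at most 2 leaves a nonempty subgraph of minimum degree at least 3. Breadth-first search in this subgraph finds a cycle of length at most $h$, which corresponds to a listed cycle.

Multiply the ratios of the two chosen terms around this cycle. The entries of $\lambda$ cancel, leaving $(\Delta')^{-h}\le\Gamma^a\le(\Delta')^h$, where $a$ is the alternating sum. This is impossible for a nonzero integer $a$. ∎

**Lemma 8.** Fix integers $L\ge4$ and $C\ge1$. For a sufficiently small constant $\gamma$, the following holds with $k=Lq$ and $K=k-2q$. From a constraint instance one can compute, in polynomial time, integer matrices $F$ and $V$ with the same number of columns. The matrix $V$ has $K$ rows, and the rows of $F$ are partitioned into $2q$ classes. Moreover:

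- In the Yes case, there is a set $Y$ of rows of $F$, one from each class, such that some $k$ columns of $\binom FV$ span the coordinate subspace $\mathbb R^Y\oplus\mathbb R^K$.
- In the No case, $F\lambda=0$ implies $V\lambda=0$ whenever $|\operatorname{supp}\lambda|\le(C+1)k$.

*Proof.* Put $\ell=2(C+1)L$ and $\gamma=1/(32L^3\ell^2)$. Create groups $i=1,\dots,K+q$, with each vertex serving as the center of $L-1$ groups. An option of a group is a labeling $\sigma$ of its center and the center's neighbors that satisfies all edges at the center.

Define a pattern with rows $(v,a)\in[q]\times\Sigma$ and two kinds of columns. For each row there is a *label column*, which is nonzero only in that row. For each group and each of its options $\sigma$ there is an *option column*, which is nonzero in the rows $(v,\sigma_v)$. The pattern has bounded degrees. Fill it by Lemma 7 to obtain $B$.

Below each option column of group $i$, write the vector $(1,i,\dots,i^{K+q-1})^T$. Below each label column, write zeros. Let $F$ consist of $B$ and the first $q$ new rows, and let $V$ consist of the other $K$ new rows. The rows $(v,\cdot)$ form one class for each $v$. Each of the $q$ new rows of $F$ forms a class by itself.

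In the Yes case, take the $q$ label columns and the $K+q$ option columns that agree with a satisfying labeling. The label columns cancel the $B$-parts of the option columns. What remains is a nonsingular Vandermonde matrix, which proves the claim.

In the No case, let $F\lambda=0$ with $|\operatorname{supp}\lambda|\le(C+1)k$. By Lemma 7, the support meets at most $\ell q$ rows of $B$. These rows give each vertex a list of labels. Call an edge *covered* if the lists of its endpoints contain an allowed pair.

At most $q/(4L)$ vertices have lists longer than $4L\ell$, and they meet at most a fraction $1/(2L)$ of the edges. Choosing labels at random from the lists satisfies each of the other covered edges with probability at least $(4L\ell)^{-2}$. Those edges therefore form a fraction at most $(4L\ell)^2\gamma=1/(2L)$. So at most a fraction $1/L$ of the edges is covered. By regularity, at most $q/L$ vertices have all their edges covered.

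The center of every option column in the support is such a vertex. Hence the support meets at most $q$ groups. Let $\mu_i$ be the sum of the entries of $\lambda$ over group $i$. The last $q$ rows of $F$ give $\sum_i\mu_i(1,i,\dots,i^{q-1})=0$, with at most $q$ nonzero terms. Thus every $\mu_i$ is zero, and $V\lambda=0$. ∎

We can now turn a gap between subsets and subspaces into a computational gap.

**Lemma 9.** Keep $L,C,\gamma,k,K$ from Lemma 8, and fix a rational $\eta\in(0,1)$. Let $A$ and $U$ be rational matrices with the same number of rows, where $U$ has $K$ columns. From these and the constraint instance, one can compute in polynomial time a rational matrix $X$ such that:

- In the Yes case, $\mathrm{OPT}_k(X)\le\|A-\Pi_UA\|_F^2+\eta$.
- In the No case, $\mathrm{OPT}_{k+j}(X)\ge(1-\eta)\,\mathrm{OPT}_{K+j}(A)$ for all $0\le j\le Ck$.

*Proof.* Let $\bar F$ be the matrix with $2q$ rows obtained by summing the rows of $F$ in each class. Put

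$$
X=\begin{bmatrix}A&0&\theta\,UV\\ 0&W I_{2q}&\kappa\bar F\\ 0&0&\kappa^2F\end{bmatrix}. \tag{11}
$$

First choose a short integer $W>\|A\|_F$. Then choose a short rational $\kappa>0$ such that

$$
2qW^2\kappa^2+\kappa^2\|\bar F\|_F^2+\kappa^4\|F\|_F^2\le\eta. \tag{12}
$$

The number $\theta>0$ is chosen last.

In the Yes case, select the $k$ columns given by Lemma 8 in the third column block. Their span contains $(Ux,0,0)$ for every $x$. For each class $c$, it also contains $(0,\mathbf e_c,\kappa\mathbf e_y)$, where $y$ is the row of $Y$ in that class and $\mathbf e$ denotes a coordinate vector. The first column block therefore has error at most $\|A-\Pi_UA\|_F^2$. By Eq. (12), the other two have total error at most $\eta$.

In the No case, let $|S|\le k+j$. Let $S_1$ be its part in the first column block, and let $S_2$ be the rest. Suppose $|S_2|<2q$. Then the span of $S$ projects onto a proper subspace of the middle $2q$ coordinates. The second column block has error at least $W^2\ge\mathrm{OPT}_{K+j}(A)$, as required.

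We may thus assume $|S_2|\ge2q$, which gives $|S_1|\le K+j$. Write the columns in $S_2$ as $\binom{\theta Z_1}{Z_2}$, where $Z_2$ comprises the two lower row blocks. By Lemma 8, $\ker Z_2\subseteq\ker Z_1$. Hence

$$
\|Z_1\lambda\|\le\|Z_1\|\,\|Z_2^+\|\,\|Z_2\lambda\|\quad\text{for all }\lambda.
$$

The product $\|Z_1\|\,\|Z_2^+\|$ has a short bound $H\ge1$ that does not depend on $S_2$ or $\theta$. Indeed, after denominators are cleared, the product of the nonzero eigenvalues of $Z_2^TZ_2$ is a positive integer, and each eigenvalue has a short upper bound. Set $\theta=\eta/H$.

Let $a$ be a column of $A$, and let $x$ lie in the span $\mathcal A$ of the columns of $A$ indexed by $S_1$. For every $\lambda$,

$$
\begin{aligned}
\operatorname{dist}(a,\mathcal A)^2&\le\big(\|a-x-\theta Z_1\lambda\|+\eta\|Z_2\lambda\|\big)^2\\
&\le(1+\eta^2)\big(\|a-x-\theta Z_1\lambda\|^2+\|Z_2\lambda\|^2\big).
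\end{aligned}
$$

The minimum of the last bracket over $x$ and $\lambda$ is the error of the column $(a,0,0)$ of $X$. Summing over $a$ gives $\mathrm{Err}_X(S)\ge(1-\eta)\,\mathrm{Err}_A(S_1)$. ∎

## 4. COMPLEXITY ANALYSIS

Here we combine the lemmas and compare the results with volume sampling.

### 4.1 Subset Selection with Exactly $k$ Columns

**Theorem 1.** Fix $\varepsilon\in(0,1)$. Given a rational matrix $X$ of rank $k+1$ and a rational $\tau>0$, it is NP-hard to distinguish

$$
\mathrm{OPT}_k(X)\le\tau\qquad\text{from}\qquad\mathrm{OPT}_k(X)>(k-k^\varepsilon)\,\tau.
$$

*Proof.* Use Section 3.2 with $\delta=\varepsilon/2$ and $\eta=1/(4N)$. Identify linear forms with their coefficient vectors. Put $c=\sum_iz_i$, which is nonzero, and

$$
\Psi=RI-(R-1)\frac{cc^T}{\|c\|^2},\qquad X=\Psi\,[\,Wz_1,\dots,Wz_N,\ g_1,g_2,\dots\,].
$$

Here $W$ is a short positive integer with $\eta W^2\ge\sum_ef_e(u)^2$ for all $u\in\Sigma^q$. Any $k$ independent forms among the $g_e$ and $z_i$ have a nonzero integer common zero, their vector of cofactors. Let $H''$ be a short bound on its norm. Take a short integer $R\ge\|c\|H''W/\eta$.

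By Lemma 5(a), $X$ has rank $k+1$. So it suffices to consider sets $S$ of $k$ independent columns. If $\xi$ is the common zero of the corresponding forms, then $\Psi^{-1}\xi$ is normal to the selected columns. Let $\xi_\perp$ be the component of $\xi$ orthogonal to $c$. Lemma 1(a) gives

$$
\mathrm{Err}_X(S)=\frac{\|c\|^2\,\Phi(\xi)}{c(\xi)^2+\|c\|^2\|\xi_\perp\|^2/R^2},\qquad
\Phi(\xi)=W^2\sum_iz_i(\xi)^2+\sum_eg_e(\xi)^2. \tag{13}
$$

In the Yes case, use $\xi^*$ from Lemma 5(b). We have $c(\xi^*)=N$ and $\Phi(\xi^*)\le(1+\eta)NW^2$. Hence

$$
\mathrm{OPT}_k(X)\le\tau:=(1+\eta)\|c\|^2W^2/N.
$$

In the No case, take $\xi$ to be the vector of cofactors. Then $\Phi(\xi)$ is a positive integer, so $\|c\|^2\|\xi_\perp\|^2/R^2\le\eta\,\Phi(\xi)/W^2$. By Lemma 6, $c(\xi)^2\le(1+\eta)\Phi(\xi)/W^2$. Eq. (13) now gives

$$
\frac{\mathrm{OPT}_k(X)}\tau\ge\frac N{(1+\eta)(1+2\eta)}>N-1.
$$

Finally, $N-1=k-q-s-1\ge k-4k^{\varepsilon/2}-1\ge k-k^\varepsilon$ when $q$ is large. ∎

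**Corollary 1.** For every constant integer $t\ge0$, the factor $k+1-t$ is attainable in polynomial time for all $k\ge t$. Unless P = NP, the factor $k-k^\varepsilon$ is not attainable for all large $k$, for any fixed $\varepsilon\in(0,1)$.

*Proof.* The second statement follows from Theorem 1. For the first, try every set $S_0$ of $t$ columns. Apply Eq. (2) to $X-\Pi_{S_0}X$ with $j=0$ to choose $k-t$ more columns, and keep the best result. When $S_0$ lies in an optimal set, the projected matrix has an approximation of rank $k-t$ with error at most $\mathrm{OPT}_k(X)$. ∎

### 4.2 Subset Selection with Extra Columns

**Theorem 2.** For all $\varepsilon\in(0,1)$ and all integers $C\ge1$, there is a constant $j_0$ with the following property. Let $j=j(k)$ be an integer computable in time polynomial in $k$, with $j_0\le j(k)\le Ck$ for all large $k$. Given $k$, a rational matrix $X$ and a rational $\tau>0$, it is NP-hard to distinguish

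$$
\mathrm{OPT}_k(X)\le\tau\qquad\text{from}\qquad\mathrm{OPT}_{k+j}(X)>(1-\varepsilon)\,\frac{k+j+1}{j+1}\,\tau.
$$

*Proof.* We may assume that $\varepsilon$ is rational. Let $L=\lceil8/\varepsilon\rceil$ and $\eta=\varepsilon/5$. Take a constraint instance with $\gamma$ as in Lemma 8. Then $K=(1-2/L)k\ge(1-\varepsilon/4)k$, and $j\le2CK$.

Lemma 3, with parameters $\varepsilon/4$ and $2C$, supplies $j_0$ and then $A,U,M$. Apply Lemma 9 and put $\tau=(1+\eta)M$. In the Yes case, $\mathrm{OPT}_k(X)\le M+\eta\le\tau$. In the No case,

$$
\frac{\mathrm{OPT}_{k+j}(X)}\tau\ge\frac{1-\eta}{1+\eta}\Big(1-\frac\varepsilon4\Big)^2\frac{k+j}j>(1-\varepsilon)\,\frac{k+j+1}{j+1}.\qquad∎
$$

Taking $j=\lceil\lambda k\rceil-k$ in Theorem 2 and in Eq. (2) gives the following conclusion.

**Corollary 2.** Fix a rational $\lambda>1$. In polynomial time one can find $\lceil\lambda k\rceil$ columns with error at most $\frac\lambda{\lambda-1}\mathrm{OPT}_k(X)$. Unless P = NP, no smaller constant is attainable.

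Thus a polynomial-time guarantee of $(1+\zeta)\mathrm{OPT}_k(X)$, for a fixed $\zeta>0$, requires $(1+1/\zeta)k$ columns to leading order.

### 4.3 Discussion

Table 1 summarizes the bounds.

**Table 1.** Approximation factors relative to the best $k$ columns.

| Columns selected | Attainable in polynomial time | NP-hard to attain |
|---|---|---|
| $k$ | $k+1$ [4], and $k-t$ for each constant $t$ | $k-k^\varepsilon$ |
| $k+j$, with $j\ge1$ fixed | $\frac{k+j+1}{j+1}$ [5] | $(1-\varepsilon)\frac k{4j}$ |
| $k+j$, with $j_0\le j\le Ck$ | $\frac{k+j+1}{j+1}$ [5] | $(1-\varepsilon)\frac{k+j+1}{j+1}$ |
| $\lceil\lambda k\rceil$ | $\frac\lambda{\lambda-1}$ [5] | $\frac\lambda{\lambda-1}-\varepsilon$ |

The second row follows from a simpler choice of $Q$ in Lemma 3. Take $2j$ blocks $\mathbf 1\mathbf 1^T/h$ with $h=\lfloor K/(2j)\rfloor+1$, padded as before. Then $M=2j$, and every nonsingular $Q_T$ with $|T|=j$ equals $I/h$. For large $R$, Eq. (6) gives a ratio of at least $(1-\varepsilon/4)K/(4j)$. The proof of Theorem 2 then applies with this ratio.

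The trace error of the Nyström approximation of the kernel matrix $G=X^TX$ with landmarks $S$ is $\mathrm{Err}_X(S)$. So the hardness results also hold for landmark selection. In Theorem 1 the residual of $k$ independent columns has rank one, so that theorem holds for the squared spectral norm as well.

Two limitations remain. For a small fixed $j\ge1$, the bounds determine the threshold only within a factor of 4. The reductions also use numbers with polynomially many bits, so they do not determine the threshold for well-conditioned matrices.

## 5. CONCLUSION

The error in column subset selection is a sum of determinant ratios. By controlling these ratios for all subsets at once, we showed that volume sampling is asymptotically optimal among polynomial-time methods unless P = NP, even when the benchmark is the best subset rather than the principal components. With $k$ columns, any constant can be subtracted from the factor $k+1$, but no fixed positive power of $k$ can. With $\lambda k$ columns, the threshold is exactly $\lambda/(\lambda-1)$.
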